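# A Sharp Approximate Mutual Fund Theorem for Normal Mixture Returns with Short Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many mutual funds can replace a market of $n$ assets when one-period returns are a mixture of $m$ normal random vectors and short sales are allowed. We require that every portfolio be matched by a portfolio of funds with the same cost and expected return. Its Conditional Value-at-Risk (CVaR), measured from the mean, must be at most $1+\varepsilon$ times as large at all levels simultaneously. For fixed $m\ge2$ and fixed regime probabilities, we prove that the worst-case number of funds is $\Theta(\log^{2m-2}(1/\varepsilon))$. The bound does not depend on $n$, the means or the covariance matrices, and the funds are explicit minimum-variance portfolios. We also find the exact order when the covariance matrices are within a given factor $\kappa\ge2$ of each other. With two regimes, the lower bound already holds for investors who each minimize a single CVaR. Finally, we extend the upper bound to Black-Litterman views on a fixed list of portfolios and, at levels bounded away from 0 and 1, to continuous mixtures built from finitely many covariance matrices and mean directions.

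## 1 Introduction

A central question of portfolio theory is whether investors with different attitudes to risk can be served by the same few funds. When returns are normal and short sales are allowed, two funds suffice regardless of the number of assets (Tobin, 1958; Merton, 1972). This fact supports index investing. It also underlies the method of Black and Litterman (1992), which treats the market portfolio as the optimal choice of a single investor.

The normal model describes the left tail of stock returns poorly. A common remedy is a mixture of normals, with one component for each market regime. Buckley, Saunders and Seco (2008) study efficient portfolios with two regimes. Kocuk and Cornuéjols (2017) minimize CVaR under such a mixture, and they extend the Black-Litterman (BL) method by assuming that the market portfolio solves an approximation of this problem. Luxenberg and Boyd (2022) and Hu, Li, Zhu and Zhang (2026) give convex formulations for further objectives. These papers solve the problem of one investor at a time. Once the regimes have non-proportional covariance matrices, however, the two-fund theorem that connects one investor to the whole market is no longer available.

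The classical extensions of that theorem do not fill the gap. Cass and Stiglitz (1970) restrict preferences, and Ross (1978) characterizes the distributions that admit exact separation. Exact results hold for elliptical returns (Owen & Rabinovitch, 1983), for normal mixtures with proportional covariance matrices (Mencía & Sentana, 2009), and for selection models built on one elliptical distribution (Framstad, 2026). On the empirical side, Arvanitis, Hallam, Post and Topaloglou (2019) test whether a set of assets serves all risk-averse investors, and they reject two-fund separation on stock data.

We therefore ask how many funds are needed if a relative increase of $\varepsilon$ in risk is tolerated. Suppose that the $m$ covariance matrices are within a factor $\kappa\in[2,\infty]$ of each other, where $\kappa=\infty$ means no restriction. The answer is governed by

$$L_m(\varepsilon,\kappa):=\big[\log(1/\varepsilon)\cdot\log\min\{\kappa,1/\varepsilon\}\big]^{m-1}.\tag{1}$$

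We are not aware of a published determination of this number, even for two regimes. We make three contributions, all for one period and with short sales allowed.

1. We construct $O(L_m(\varepsilon,\kappa))$ funds that serve all CVaR levels at once. The constant depends only on $m$ and the regime probabilities. At levels bounded away from 0 and 1, the construction covers every integrable mixing law built on $m$ covariance matrices and a fixed number of mean directions.

2. We prove that $\Omega(L_m(\varepsilon,\kappa))$ funds are necessary in the worst case, for every $m\ge2$, all positive regime probabilities and all sufficiently small $\varepsilon$. In particular, the answer for two unrestricted regimes is $\Theta(\log^2(1/\varepsilon))$.

3. We show that BL views on $k$ given portfolios multiply the upper bound by at most $k+1$. For finite $\kappa$, we also derive an approximate market equilibrium equation that needs no representative investor.

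The closest work in technique comes from reduced basis methods for partial differential equations. Maday, Patera and Turinici (2002) use solutions at logarithmically spaced parameter values. Cohen, Dahmen, Dolbeault and Somacal (2023) combine dyadic boxes with Neumann series. Under a geometric assumption, they obtain an upper bound with the same exponent $2m-2$ for a diffusion equation with $m$ subdomains. Proposition 1 below adapts their argument. What we add is the passage to a single portfolio that controls every CVaR level, with no bound on the covariance ratio, and the matching lower bound. The lower bound uses the geometric nodes of Newman (1964).

Section 2 introduces the model. Section 3 constructs the funds, and Section 4 proves the lower bound. Section 5 treats investor views and market equilibrium, and Section 6 concludes.

## 2 Modeling Returns and Measuring Risk

This section specifies the return distributions and states what it means for a few funds to replace the market. We write $e$ for the vector of ones and $\Delta_m$ for the unit simplex in $\mathbb R^m$. The standard normal pdf and cdf are $\phi$ and $\Phi$, and $Z$ is a standard normal variable independent of the mixing variables.

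### 2.1 Mixtures of Normal Random Vectors

Let $\Sigma^1,\dots,\Sigma^m$ be positive definite $n\times n$ matrices, and let $B$ be a $p\times n$ matrix whose first row is $e^T$. In the *general mixture model*, the return vector is

$$r=B^Tf+\sum_{i=1}^m S_i\,\xi^i,\qquad \xi^i\sim\mathrm N(0,\Sigma^i).\tag{2}$$

Here $(f,S)\in\mathbb R^p\times\mathbb R^m_+$ has any integrable joint distribution with $\mathrm E S_i>0$. The vectors $\xi^i$ are independent of each other and of $(f,S)$.

Our main case is the *regime model*. A regime $\mathcal I$ equals $i$ with probability $\rho_i>0$, and $r\sim\mathrm N(\mu^i,\Sigma^i)$ given $\mathcal I=i$. This is (2) with $S$ equal to the $\mathcal I$-th unit vector and $B^Tf=\mu^{\mathcal I}$. One may take the rows of $B$ to be $e,\mu^1,\dots,\mu^m$, so that $p=m+1$. We set $\rho_{\min}:=\min_i\rho_i$.

Model (2) also contains a normal return plus a Poisson number of normal jumps, with $m=2$ and $p=3$. It contains as well the sum of returns over any horizon in an $m$-state Markov switching model with normal regimes. In that case $S_i^2$ is the time spent in state $i$.

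A portfolio is any $x\in\mathbb R^n$, and its volatilities are $\sigma_i(x):=\sqrt{x^T\Sigma^ix}$. Its return $r^Tx$ is distributed as

$$f^TBx+\sigma_S(x)Z,\qquad \sigma_S(x):=\Big(\sum_i S_i^2\sigma_i(x)^2\Big)^{1/2}.\tag{3}$$

We say that the *covariance ratio is at most* $\kappa$ if $\Sigma^i\preceq\kappa\Sigma^j$ for all $i,j$. Throughout, $\kappa\in[2,\infty]$.

### 2.2 CVaR and Approximate Spanning

We use the variational form of CVaR (Rockafellar & Uryasev, 2002) and the associated deviation measure (Rockafellar, Uryasev & Zabarankin, 2006).

**Definition 1.** For an integrable return $X$ and $\alpha\in(0,1)$, let

$$\mathrm{CVaR}_\alpha(X):=\min_{c\in\mathbb R}\Big\{\tfrac1\alpha\mathrm E(c-X)_+-c\Big\},\qquad D_\alpha(X):=\mathrm{CVaR}_\alpha(X)+\mathrm EX.$$

The deviation $D_\alpha$ is subadditive, positively homogeneous and unchanged by adding a constant. Also, $D_\alpha(Z)=\phi(\Phi^{-1}(\alpha))/\alpha$. We need three more facts.

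- **(F1)** If $\mathrm EY=\mathrm EX$ and $\mathrm E(c-Y)_+\le \mathrm E(c-X)_+$ for all $c$, then $D_\alpha(Y)\le D_\alpha(X)$.
- **(F2)** We have $\alpha D_\alpha(X)\le\mathrm E(\mathrm EX-X)_+$.
- **(F3)** If an event $\mathcal E$ has probability $\alpha$, then $\alpha\,\mathrm{CVaR}_\alpha(X)\ge-\mathrm E[X1_{\mathcal E}]$. Equality holds if $\mathcal E=\{X\le c\}$ for some $c$.

Fact (F1) is immediate, (F2) follows by taking $c=\mathrm EX$, and (F3) follows from $(c-X)_+\ge(c-X)1_{\mathcal E}$.

**Definition 2.** A subspace $V\subseteq\mathbb R^n$ is *$\varepsilon$-spanning at the levels* $\mathcal A\subseteq(0,1)$ if for every $x\in\mathbb R^n$ there is $y\in V$ with

$$e^Ty=e^Tx,\qquad \mathrm E[r^Ty]=\mathrm E[r^Tx],\qquad D_\alpha(r^Ty)\le(1+\varepsilon)D_\alpha(r^Tx)\ \text{ for all }\alpha\in\mathcal A.$$

The *number of funds* is $\dim V$.

Spanning at all levels also protects expected utility maximizers. For returns with equal means, having no larger CVaR at every level is equivalent to being weakly preferred under every concave utility function (see Ogryczak & Ruszczyński, 2002). Suppose that $r$ is the excess return over a riskless asset. Then every such investor weakly prefers

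$$\frac{r^Ty}{1+\varepsilon}+\frac{\varepsilon}{1+\varepsilon}\,\mathrm E[r^Tx]$$

to $r^Tx$. Thus a rebate of less than an $\varepsilon$ fraction of a positive risk premium compensates any of them for trading only the funds.

## 3 Constructing the Funds

We recall the normal case in Section 3.1. In Section 3.2, we match all $m$ volatilities of a portfolio at once, and in Section 3.3, we turn this into a guarantee on CVaR.

### 3.1 Normal Distribution

For nonzero $\theta\in\mathbb R^m_+$, define

$$A(\theta):=\sum_i\theta_i\Sigma^i,\qquad \|x\|_\theta^2:=x^TA(\theta)x,\qquad U_\theta:=\operatorname{range}\big(A(\theta)^{-1}B^T\big).$$

In the inner product given by $A(\theta)$, the orthogonal complement of $U_\theta$ is $\ker B$. Hence $U_\theta$ consists of the portfolios that minimize $\|x\|_\theta$ for a prescribed value of $Bx$. Its dimension is at most $p$.

If $m=1$, projecting onto $U_\theta$ preserves $Bx$ and does not increase the variance. This is the classical separation theorem. For $m\ge2$, the space $U_\theta$ moves with $\theta$.

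### 3.2 Mixture Distribution

Assume for now that the covariance ratio is at most $\kappa<\infty$, and fix $\delta\in(0,1)$. Let $J:=\lceil\log_2(2m\kappa)\rceil$, and let $q$ be the least positive integer with $32q^{2m-2}9^{-q}\le\delta$. Then $q=O_m(\log(2/\delta))$.

Cover $[0,1]$ by the interval $[0,2^{-J}]$ and the dyadic intervals $[2^{-j},2^{1-j}]$, $j=1,\dots,J$. Place the $q$ Chebyshev nodes in each interval. Let $G$ be the set of vectors in $\mathbb R^m$ with one coordinate equal to 1 and all other coordinates at nodes. Our fund space is

$$V:=\sum_{\theta\in G}U_\theta,\qquad \dim V\le pm\,[(J+1)q]^{m-1}.\tag{4}$$

**Proposition 1.** *The space (4) satisfies*

$$\min_{v\in V}\|u-v\|_\theta^2\le\tfrac\delta2\|u\|_\theta^2\qquad\text{for all }\theta\in\Delta_m,\ u\in U_\theta.\tag{5}$$

*Proof.* The claim is invariant under scaling of $\theta$, so suppose that its largest coordinate is $\theta_k=1$. The other coordinates lie in a box formed from the intervals above. Let $\theta^\circ$ be the center of this box, with $\theta^\circ_k=1$, and let $A_\circ:=A(\theta^\circ)$.

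Take any $\theta'$ in the box. A coordinate in a dyadic interval satisfies $|\theta'_i-\theta^\circ_i|\le\theta^\circ_i/3$. A coordinate in $[0,2^{-J}]$ satisfies $|\theta'_i-\theta_i^\circ|\Sigma^i\preceq\Sigma^k/(4m)$. Summing gives $\pm(A(\theta')-A_\circ)\preceq A_\circ/3$. Therefore

$$R(\theta'):=A_\circ^{1/2}A(\theta')^{-1}A_\circ^{1/2}=(I+W(\theta'))^{-1},$$

where $W$ is affine and has norm at most $1/3$ on the box. The polynomial $\sum_{j<q}(-W)^j$ has degree less than $q$, and it is within $\frac32 3^{-q}$ of $R$ on the box.

Interpolation at $q$ Chebyshev nodes has Lebesgue constant at most $1+\frac2\pi\log q\le q$ (Rivlin, 1974). Tensor interpolation thus gives weights $\ell_j$ and points $\theta^j\in G$ in the box, with $\sum_j|\ell_j|\le q^{m-1}$, which reproduce the value of this polynomial at $\theta$. It follows that

$$\Big\|R(\theta)-\sum_j\ell_jR(\theta^j)\Big\|\le(1+q^{m-1})\tfrac32 3^{-q}\le3q^{m-1}3^{-q}.$$

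Write $u=A(\theta)^{-1}B^Tc$. Set $w:=A_\circ^{-1/2}B^Tc$ and $v:=\sum_j\ell_jA(\theta^j)^{-1}B^Tc\in V$. Since $A(\theta)\preceq\frac43A_\circ$, we have

$$\|u-v\|^2_\theta\le12q^{2m-2}9^{-q}\|w\|^2,\qquad \|u\|_\theta^2=w^TR(\theta)w\ge\tfrac34\|w\|^2.$$

The choice of $q$ gives (5). ∎

Property (5) concerns one weight vector at a time. The next step produces one portfolio that is good in every regime.

**Proposition 2.** *Let $V$ be any subspace satisfying (5). For every $x$, there is $y\in V$ with $By=Bx$ and $\sigma_i(y)^2\le(1+\delta)\sigma_i(x)^2$ for all $i$.*

*Proof.* We may assume that $x\ne0$. Fix $\theta\in\Delta_m$. Let $P_U$ and $P_V$ be the orthogonal projections onto $U_\theta$ and $V$ in the inner product given by $A(\theta)$. For $u\in U_\theta$, property (5) yields

$$\langle u,P_UP_Vu\rangle_\theta=\|P_Vu\|_\theta^2\ge(1-\delta/2)\|u\|_\theta^2.$$

Hence $P_UP_V$ is invertible on $U_\theta$. Choose $u\in U_\theta$ with $P_UP_Vu=P_Ux$, and let $y_\theta:=P_Vu$. Then $y_\theta-x\in\ker B$, and

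$$\|y_\theta\|_\theta^2=\langle u,x\rangle_\theta\le(1-\delta/2)^{-1/2}\|y_\theta\|_\theta\|x\|_\theta.$$

Consequently,

$$\|y_\theta\|_\theta^2\le(1-\delta/2)^{-1}\|x\|_\theta^2<(1+\delta)\|x\|_\theta^2.\tag{6}$$

We now use the convex theorem of the alternative (Rockafellar, 1970, Theorem 21.1). For finite convex functions $h_1,\dots,h_m$ on a nonempty convex set, either all $h_i$ are negative at some point, or some convex combination of them is nonnegative on the whole set. Apply it to $h_i(y)=\sigma_i(y)^2-(1+\delta)\sigma_i(x)^2$ on $\{y\in V:By=Bx\}$. Inequality (6) excludes the second alternative. ∎

We note that few funds suffice in moderate cases. Take the regime model with $m=2$ and $p=3$, and suppose that the eigenvalues of $(\Sigma^1)^{-1}\Sigma^2$ are within a factor 9 of each other. Let $V$ be spanned by the columns of $[(\Sigma^1)^{-1}\Sigma^2]^j(\Sigma^1)^{-1}B^T$, $j=0,\dots,4$. This space contains the fifth conjugate gradient iterate for $A(\theta)u=B^Tc$, started at zero and preconditioned by $\Sigma^1$.

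At condition number 9, that iterate has relative error at most $2\cdot2^{-5}$ in the norm $\|\cdot\|_\theta$ (Trefethen & Bau, 1997, Theorem 38.5). So (5) holds with $\delta=1/128$. For any $n$, therefore, 15 funds match the cost and both regime means of every portfolio, and raise neither volatility by more than 0.4%.

We next remove the need for a bound on $\kappa$ by accepting an additive error.

**Proposition 3.** *Let the covariance ratio be at most $\kappa\in[2,\infty]$, and let $0<\tau\le1/2$. There is a subspace $V$ of dimension $O_m(p\,L_m(\tau,\kappa))$ such that for every $x$, some $y\in V$ satisfies*

$$By=Bx,\qquad \sigma_i(y)\le\sigma_i(x)+\tau\max_j\sigma_j(x)\quad\text{for all }i.\tag{7}$$

*The conclusion also holds if the ratio is at most $\kappa$ only after each $\Sigma^i$ is multiplied by a positive scalar.*

*Proof.* If $\kappa\le1/\tau$, use Propositions 1 and 2 with $\delta=\tau$. The multiplicative guarantee of Proposition 2 is unaffected by scaling the matrices, and it implies (7).

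Otherwise, let $\delta:=\tau^2/(3m)$ and $\tilde\Sigma^i:=\Sigma^i+\delta\sum_j\Sigma^j$. These matrices have ratio at most $2/\delta$. Applying Propositions 1 and 2 to them gives a space of dimension $O_m(p\log^{2m-2}(1/\tau))$. With $s:=\max_j\sigma_j(x)$, the resulting $y$ satisfies

$$\sigma_i(y)^2\le y^T\tilde\Sigma^iy\le(1+\delta)\big(\sigma_i(x)^2+\delta ms^2\big)\le\sigma_i(x)^2+\tau^2s^2.$$

This proves (7). ∎

### 3.3 From Volatilities to CVaR

The error in (7) can be large relative to the volatility of a calm regime. Nevertheless, its effect on CVaR is controlled.

**Proposition 4.** *In model (2), condition (7) implies $D_\alpha(r^Ty)\le(1+\tau\Gamma_\alpha)D_\alpha(r^Tx)$ for all $\alpha\in(0,1)$, where*

$$\Gamma_\alpha:=\frac{D_\alpha(\|S\|Z)}{D_\alpha(Z)\,\min_i\mathrm ES_i}.$$

*Proof.* Let $s:=\max_j\sigma_j(x)$, and let $X$ be the variable in (3). The triangle inequality gives $\sigma_S(y)\le\sigma_S(x)+\tau s\|S\|$. For each $b$, the function $\sigma\mapsto\mathrm E(b-\sigma Z)_+$ is nondecreasing on $[0,\infty)$. Conditioning on $(f,S)$, and then using (F1) and subadditivity, we obtain

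$$D_\alpha(r^Ty)\le D_\alpha(X+\tau s\|S\|Z)\le D_\alpha(X)+\tau sD_\alpha(\|S\|Z).$$

To bound $s$, we condition on $Z$ instead. We have $\mathrm E[X\mid Z]=\mathrm EX+\mathrm E[\sigma_S(x)]Z$ and $\mathrm E[\sigma_S(x)]\ge s\min_i\mathrm ES_i$. Jensen's inequality and (F1) give

$$D_\alpha(X)\ge D_\alpha(\mathrm E[X\mid Z])\ge s\,D_\alpha(Z)\min_i\mathrm ES_i.$$

The two displays prove the claim. ∎

**Theorem 1.** *Let $0<\varepsilon\le1/2$, and let the covariance ratio be at most $\kappa\in[2,\infty]$.*

*(a) In the regime model with $\rho_{\min}\ge\rho_0>0$, some subspace of dimension $O_m(p\,L_m(\varepsilon\rho_0,\kappa))$ is $\varepsilon$-spanning at all levels in $(0,1)$. It depends on the distribution only through $B$, the matrices $\Sigma^i$ and $\rho_0$.*

*(b) In the general mixture model, for $0<a\le1/2$, some subspace of dimension $O_m(p\,L_m(\varepsilon a,\kappa))$ is $\varepsilon$-spanning at the levels $[a,1-a]$. It depends on the mixing law only through $\mathrm ES_1,\dots,\mathrm ES_m$.*

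*Proof.* In both cases, $By=Bx$ ensures equal costs and equal expected returns.

(a) Here $\|S\|=1$ and $\mathrm ES_i=\rho_i$, so $\Gamma_\alpha=1/\rho_{\min}$. Apply Propositions 3 and 4 with $\tau=\varepsilon\rho_0$.

(b) Replace $S_i$ by $S_i/\mathrm ES_i$ and $\Sigma^i$ by $(\mathrm ES_i)^2\Sigma^i$. The law of $r$ is unchanged, and now $\mathrm ES_i=1$. By (F2),

$$\alpha D_\alpha(\|S\|Z)\le\phi(0)\mathrm E\|S\|\le m\phi(0).$$

The function $\alpha D_\alpha(Z)=\phi(\Phi^{-1}(\alpha))$ is concave and positive, so it is at least $2\phi(0)\min\{\alpha,1-\alpha\}$. Hence $\Gamma_\alpha\le m/(2a)$ on $[a,1-a]$. Apply Propositions 3 and 4 with $\tau=2a\varepsilon/m$. ∎

We note that the funds are computed by solving $p$ linear systems for each grid point. For the Markov switching example of Section 2.1, the bound in (b) does not grow with the horizon.

## 4 A Matching Lower Bound

This section builds a market in which many investors have optimal portfolios that are far from linearly dependent. Section 4.1 constructs the covariance matrices, and Section 4.2 constructs the investors.

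### 4.1 Constructing the Covariance Matrices

We begin with a Cauchy matrix whose order may be as large as $K^2$, although its inverse has norm only $e^{O(K)}$.

**Proposition 5.** *Let $K$ and $M\le K^2$ be positive integers, and let $t_k:=e^{k/K}$. The matrix $C:=(1/(t_k+t_l))_{k,l=1}^M$ satisfies $C\succeq e^{-13K}I$.*

*Proof.* The matrix $C$ is positive definite, since it is the Gram matrix of the functions $u\mapsto e^{-t_ku}$ on $[0,\infty)$. Cauchy's formula $\det C=\prod_{k<l}(t_k-t_l)^2/\prod_{k,l}(t_k+t_l)$ gives

$$(C^{-1})_{kk}=2t_k\prod_{l\ne k}\Big(\frac{t_k+t_l}{t_k-t_l}\Big)^2=2t_k\prod_{l\neq k}\coth^2\frac{|k-l|}{2K}.$$

As $\log\coth$ is positive and decreasing,

$$\sum_{j\ge1}\log\coth\frac j{2K}\le K\int_0^\infty\log\coth\frac u2\,du=\frac{\pi^2K}4.$$

Thus $\|C^{-1}\|\le\operatorname{tr}C^{-1}\le2K^2e^{K}e^{\pi^2K}\le e^{13K}$, where we used $2K^2\le e^{2K}$. ∎

To make the exponent grow with $m$, we link assets in weakly coupled chains of length $m-1$. A Kronecker power of $C$ then appears among the optimal holdings.

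**Proposition 6.** *Let $d:=m-1\ge1$, let $K\ge2m$ be an integer, and let $2\le\kappa_0\le e^K$. Set $M:=\lfloor K\log\kappa_0/m\rfloor$ and $N:=M^d$, so that $1\le N\le K^{2d}\le e^{dK}$. For $n=dN$, there are a vector $g\in\mathbb R^n$, symmetric matrices with $I\preceq Q^m\preceq Q^i\preceq\kappa_0Q^m$ for $i=1,\dots,m$, and $N$ pairs $(\theta^k,x^k)\in\Delta_m\times\mathbb R^n$ such that:*

*(i) $\theta_i^k\ge e^{-2K}$ and $(x^k)^TQ^ix^k\le2e^{2K}$ for all $i$ and $k$;*

*(ii) $g^Tx^k=1$, and $(\sum_i\theta^k_iQ^i)x^k$ is a multiple of $g$;*

*(iii) the $n\times N$ matrix with columns $x^k$ has smallest singular value at least $e^{-15d^2K}$.*

*Proof.* Use the nodes $t_1,\dots,t_M$ of Proposition 5. They lie in $(1,\kappa_0^{1/m}]$, and $\kappa_0^{1/m}\le1+(\kappa_0-1)/m$. Index the coordinates by pairs $(l,i)$ with $l\in\{1,\dots,M\}^d$ and $1\le i\le d$. Let $g$ be the indicator vector of the coordinates $(l,1)$.

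Let $\gamma:=e^{-15dK}$. Let $H$ be the adjacency matrix of the path on $d$ vertices, so that $\|H\|\le2$. Define $Q^m$ to be block diagonal, with block $l$ equal to

$$\operatorname{diag}(1+t_{l_1},\dots,1+t_{l_d})-\gamma H.$$

For $i\le d$, let $Q^i:=Q^m+(\kappa_0-1)\Pi_i$, where $\Pi_i$ projects onto the coordinates $(\cdot,i)$. Since $Q^m\succeq(2-2\gamma)I\succeq I$, the stated matrix inequalities hold.

For $k\in\{1,\dots,M\}^d$, set

$$\theta^k_i:=\frac{t_{k_i}-1}{\kappa_0-1}\quad(i\le d),\qquad\theta^k_m:=1-\sum_{i\le d}\theta^k_i.$$

Then $e^{-K}/K\le\theta_i^k\le1/m$ for $i\le d$, and $\theta^k_m\ge1/m$. All these weights are at least $e^{-2K}$. The matrix $A^k:=\sum_i\theta_i^kQ^i$ has blocks $\Lambda_{kl}-\gamma H$, where $\Lambda_{kl}:=\operatorname{diag}(t_{k_i}+t_{l_i})_{i\le d}\succeq2I$.

Define $z^k:=(A^k)^{-1}g$ and $x^k:=z^k/(g^Tz^k)$. This gives (ii). The vector $x^k$ minimizes $x^TA^kx$ subject to $g^Tx=1$. Comparison with the unit vector at a coordinate $(l,1)$ gives $(x^k)^TA^kx^k\le2e^K$. Since $Q^i\preceq\kappa_0A^k$, statement (i) follows.

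For (iii), the cofactor formula for the corner entry of a tridiagonal inverse gives

$$z^k_{(l,d)}=\frac{\gamma^{d-1}}{\det(\Lambda_{kl}-\gamma H)}.$$

The eigenvalues of $\Lambda_{kl}^{-1/2}H\Lambda_{kl}^{-1/2}$ lie in $[-1,1]$. Hence $\det\Lambda_{kl}/\det(\Lambda_{kl}-\gamma H)$ lies between $(1+\gamma)^{-d}$ and $(1-\gamma)^{-d}$. As $d\gamma\le1/2$, it is within $2d\gamma$ of 1. Therefore

$$\Big|\gamma^{1-d}z^k_{(l,d)}-\prod_{i\le d}\frac1{t_{k_i}+t_{l_i}}\Big|\le2d\gamma\,2^{-d}\le\gamma.$$

The $N\times N$ matrix $(\gamma^{1-d}z^k_{(l,d)})$ thus differs from $C^{\otimes d}$ by at most $N\gamma\le\frac12e^{-13dK}$ in norm. By Proposition 5, its smallest singular value is at least $\frac12e^{-13dK}$. Adding the remaining rows cannot lower this value. Finally, $0<g^Tz^k\le\|g\|^2=N$. So the singular value in (iii) is at least $\gamma^{d-1}e^{-13dK}/(2N)\ge\gamma^d$. ∎

### 4.2 Constructing the Investors

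An investor *with $h$ levels* minimizes a positive combination $\mathcal R(y)$ of $h$ deviations $D_{\alpha_j}(r^Ty)$ subject to $e^Ty=1$. A subspace *serves* her if it contains a feasible portfolio whose value is at most $1+\varepsilon$ times her minimum. A subspace that is $\varepsilon$-spanning at her levels serves her.

In the market below, all assets have the same expected return. Her problem is therefore equivalent to minimizing the same combination of CVaRs.

**Theorem 2.** *Fix $m\ge2$ and positive regime probabilities $\rho$. There are $c_0,\varepsilon_0>0$ with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $\kappa\in[2,\infty]$, there are a regime model with probabilities $\rho$ and covariance ratio at most $\kappa$, and finitely many investors, such that every subspace serving them all has dimension at least $c_0L_m(\varepsilon,\kappa)$. Each investor has at most $m$ levels, and a single level if $m=2$. All levels lie in $[\rho_{\min}/2,\,1-\rho_{\min}/2]$.*

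*Proof.* Set

$$d:=m-1,\qquad K:=\Big\lfloor\frac{\log(1/\varepsilon)}{44d^2}\Big\rfloor,\qquad\kappa_0:=\min\{\kappa,e^K\}.$$

By decreasing $\varepsilon_0$, we may assume that $K$ exceeds any given constant depending on $m$ and $\rho$. Take the objects of Proposition 6. We have $N\ge(K\log\kappa_0/(2m))^d\ge c_0L_m(\varepsilon,\kappa)$ for a suitable $c_0$. It suffices to show that $N$ funds are needed.

*Step 1: the market.* Let $\beta:=4\sqrt K$ and $\lambda:=e^{-2K}/2$, and set

$$\mu^i:=i\beta g,\qquad\Sigma^i:=gg^T+\lambda Q^i.$$

The covariance ratio is at most $\kappa_0$. We use $g^Ty=1$ as the budget constraint. This is only a change of coordinates: if $T$ is invertible and $Tg=e$, a portfolio $y'$ in the assets $Tr$ corresponds to $y=T^Ty'$, and $e^Ty'=g^Ty$. The return of a feasible $y$ is distributed as $\mathcal I\beta+\sigma_{\mathcal I}(y)Z$.

*Step 2: one investor for each $k$.* Write $x:=x^k$, $\theta:=\theta^k$ and $s_i:=\sigma_i(x)$. Proposition 6 gives $1\le s_i\le\sqrt2$. Define

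$$w_i(c):=\frac{\rho_i}{s_i}\,\phi\Big(\frac{c-i\beta}{s_i}\Big).$$

We claim that there are thresholds $c_j\in[\beta,m\beta]$ and weights $\pi_j>0$ with

$$\sum_j\pi_jw_i(c_j)=\theta_i\quad(i=1,\dots,m),\qquad\sum_j\pi_j\le e^{9K}.\tag{8}$$

Suppose first that $m=2$. The ratio $w_1(c)/w_2(c)$ is at least $\rho_{\min}e^{4K}/\sqrt2$ at $c=\beta$, and at most $\sqrt2e^{-4K}/\rho_{\min}$ at $c=2\beta$. For large $K$, it takes the value $\theta_1/\theta_2\in[e^{-2K},e^{2K}]$ at some $c_1$ in between. Then (8) holds with the single weight $\pi_1=\theta_1/w_1(c_1)\le4e^{8K}/\rho_{\min}$.

For $m\ge3$, take $c_j=j\beta$, $j=1,\dots,m$. The equations in (8) become $(I+\Omega)\pi=b$. Here $\Omega$ has zero diagonal and entries in $[0,e^{-4K}]$, and

$$b_i=\frac{\theta_is_i}{\rho_i\phi(0)}\in[e^{-2K},\,4/\rho_{\min}].$$

For large $K$, the row sums of $\Omega$ are at most $1/2$. The system then has a solution with $\|\pi\|_\infty\le8/\rho_{\min}$ and

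$$\|\pi-b\|_\infty\le8me^{-4K}/\rho_{\min}<e^{-2K}.$$

Hence $\pi>0$, and (8) holds.

Let $\mathcal E_j:=\{\mathcal I\beta+s_{\mathcal I}Z\le c_j\}$ and $\alpha_j:=\mathrm P(\mathcal E_j)$. Since $c_j\in[\beta,m\beta]$, we have $\rho_1/2\le\alpha_j\le1-\rho_m/2$. Investor $k$ minimizes

$$\mathcal R(y):=\sum_j\pi_j\alpha_jD_{\alpha_j}(r^Ty).$$

*Step 3: a nearly optimal portfolio is close to $x$.* Let $g^Ty=1$ and $v:=y-x$. We apply (F3) with the events $\mathcal E_j$, for which equality holds at $x$. Using $-\mathrm E[Z1_{\{Z\le z\}}]=\phi(z)$ and (8), we obtain

$$\mathcal R(y)-\mathcal R(x)\ge\sum_{j}\pi_j\sum_iw_i(c_j)\,s_i\,(\sigma_i(y)-s_i)=\sum_i\theta_i\big(s_i\sigma_i(y)-s_i^2\big).$$

Proposition 6(ii) and $g^Tv=0$ give $\sum_i\theta_ix^T\Sigma^iv=0$. Therefore

$$\mathcal R(y)-\mathcal R(x)\ge\sum_i\theta_i\big(s_i\sigma_i(y)-x^T\Sigma^iy\big).\tag{9}$$

Every term is nonnegative by the Cauchy-Schwarz inequality, so $x$ is optimal.

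We keep only the term $i=m$, for which the construction in Proposition 6 gives $\theta_m\ge1/m$. Let $\eta:=\sigma_m(v)$. The pairs $(x,y)$ and $(x,v)$ have the same Gram determinant, so

$$s_m^2\sigma_m(y)^2-(x^T\Sigma^my)^2=\eta^2\min_{t\in\mathbb R}\sigma_m(x-tv)^2\ge\eta^2.$$

The last inequality holds because $g^T(x-tv)=1$ and $\Sigma^m\succeq gg^T$. Also,

$$s_m\sigma_m(y)+x^T\Sigma^my\le2s_m\sigma_m(y)\le2\sqrt2(\sqrt2+\eta)\le4+3\eta.$$

Thus (9) yields $\mathcal R(y)-\mathcal R(x)\ge\eta^2/(m(4+3\eta))$.

By (F2) and (8), $\mathcal R(x)\le e^{9K}(m\beta+2)$. If $\mathcal R(y)\le(1+\varepsilon)\mathcal R(x)$, then for large $K$,

$$\frac{\eta^2}{4+3\eta}\le\varepsilon e^{10K}<\frac17.$$

This forces $\eta<1$, and hence $\eta^2\le7\varepsilon e^{10K}$. Since $\Sigma^m\succeq\lambda I$,

$$\|y-x\|^2\le14\,\varepsilon e^{12K}.\tag{10}$$

*Step 4: counting dimensions.* A subspace serving all the investors contains, for each $k$, a portfolio $y^k$ that satisfies (10) with $x=x^k$. The matrix with columns $y^k-x^k$ has squared Frobenius norm at most

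$$14\,\varepsilon e^{(12+d)K}\le14e^{-31d^2K}<e^{-30d^2K}.$$

By Proposition 6(iii), the $N$ vectors $y^k$ are linearly independent. ∎

For fixed $m$ and $\rho$, we have $L_m(\varepsilon\rho_{\min},\kappa)=O(L_m(\varepsilon,\kappa))$. Theorem 1(a) with $p=m+1$ and Theorem 2 therefore give our main result.

**Corollary 1.** *Fix $m\ge2$ and positive regime probabilities. Consider all regime models with these probabilities, any number of assets and covariance ratio at most $\kappa$. As $\varepsilon\to0$, the worst-case number of funds needed for $\varepsilon$-spanning at all levels is $\Theta(L_m(\varepsilon,\kappa))$, uniformly in $\kappa\in[2,\infty]$. It is $\Theta(\log^{2m-2}(1/\varepsilon))$ for $\kappa=\infty$, and $\Theta(\log^{m-1}(1/\varepsilon))$ for fixed finite $\kappa$.*

We note that no number of funds independent of $n$ gives exact separation in all these models, even for $m=2$ and $\kappa=2$.

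## 5 Incorporating Investor Views and Market Information

We now return to the two ingredients of the BL method. We work in the regime model. As in Kocuk and Cornuéjols (2017), the covariance matrices are held fixed while the means are revised.

### 5.1 Investor Views

Let the rows of $P\in\mathbb R^{k\times n}$ be the portfolios on which views may be expressed. The BL formula changes a prior mean by a vector $\Sigma P^Tw$, where $w$ depends on the values of the views and on the confidence in them (He & Litterman, 1999). Applied within each regime, it gives the means $\mu^i+\Sigma^iP^Tw^i$.

**Proposition 7.** *Let $0<\varepsilon\le1/2$ and $0<\rho_0\le1/m$, and let the covariance ratio be at most $\kappa\in[2,\infty]$. There is one subspace of dimension $O_m((k+1)L_m(\varepsilon\rho_0,\kappa))$ that is $\varepsilon$-spanning at all levels for every choice of $w^1,\dots,w^m\in\mathbb R^k$ and all regime probabilities $\rho_i\ge\rho_0$.*

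*Proof.* Let the rows of $B$ be $e$, the vectors $\mu^i$ and the rows of the matrices $P\Sigma^i$. Then $p=1+m(k+1)$, and every revised mean lies in the row space of $B$. The subspace of Theorem 1(a) is the same for all these models. ∎

Thus the funds can be chosen before the investors state the values of their views or their confidence in them.

### 5.2 Market Equilibrium

For general return distributions, a sum of efficient portfolios need not be efficient (Dybvig & Ross, 1982). One therefore cannot take for granted that the market portfolio solves the problem of a single investor. Closeness to a subspace, on the other hand, is preserved under sums.

Call $x$ *undominated* if no $y$ with $By=Bx$ has $\sigma_i(y)<\sigma_i(x)$ for all $i$. Consider an investor who minimizes a positive combination of CVaRs. Suppose that her regime means lie in the row space of $B$ and that her constraints involve only $Bx$. Her optimal portfolio is then undominated, since $\mathrm E(b-\sigma Z)_+$ is strictly increasing in $\sigma$.

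**Proposition 8.** *Let the covariance ratio be at most $\kappa<\infty$, let $\delta\in(0,1)$, and let $G$ be the grid in (4). Suppose that the market portfolio is a finite sum $x^{\mathrm{mkt}}=\sum_ax^a$ of undominated portfolios. Then there are vectors $c_\theta\in\mathbb R^p$ such that*

$$x^{\mathrm{mkt}}=\sum_{\theta\in G}A(\theta)^{-1}B^Tc_\theta+\zeta,\qquad\sigma_i(\zeta)\le\kappa\sqrt\delta\,\sum_a\sigma_i(x^a)\quad\text{for all }i.\tag{11}$$

*Proof.* By the theorem of the alternative, each $x^a$ minimizes $\|y\|_\theta$ on $\{y:By=Bx^a\}$ for some $\theta\in\Delta_m$. So $x^a\in U_\theta$, and Proposition 1 gives $v^a\in V$ with $\|x^a-v^a\|_\theta^2\le\delta\|x^a\|^2_\theta$. Since $\kappa^{-1}\Sigma^i\preceq A(\theta)\preceq\kappa\Sigma^i$, we get $\sigma_i(x^a-v^a)\le\kappa\sqrt\delta\,\sigma_i(x^a)$. Summing over $a$ proves (11). ∎

For $m=1$ and no views, one can take $\zeta=0$. Equation (11) then says that $\Sigma x^{\mathrm{mkt}}$ is a combination of $\mu$ and $e$, which is the usual equilibrium relation. Under a mixture, one covariance matrix is replaced by a number of blended matrices that is polylogarithmic in $1/\delta$, however many investors there are.

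## 6 Conclusion

We determined how much of the mutual fund theorem survives when normal returns are replaced by a mixture of normals. Exact separation with a bounded number of funds is lost. With short sales and fixed regime probabilities, however, $\Theta(\log^{2m-2}(1/\varepsilon))$ funds are necessary and sufficient in the worst case to reproduce every portfolio up to a factor $1+\varepsilon$ in all CVaR deviations. The same construction accommodates BL views and, for a bounded covariance ratio, gives an approximate equilibrium equation for heterogeneous investors.

Our results do not cover long-only portfolios, and we have not optimized the constants. For $m\ge3$, the lower bound uses investors who combine several CVaR levels. We do not know whether investors who each use a single level can then be served by fewer funds.

## References

Arvanitis, S., Hallam, M., Post, T., & Topaloglou, N. (2019). Stochastic spanning. *Journal of Business & Economic Statistics, 37*, 573–585.

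Black, F., & Litterman, R. (1992). Global portfolio optimization. *Financial Analysts Journal, 48*(5), 28–43.

Buckley, I., Saunders, D., & Seco, L. (2008). Portfolio optimization when asset returns have the Gaussian mixture distribution. *European Journal of Operational Research, 185*, 1434–1461.

Cass, D., & Stiglitz, J. E. (1970). The structure of investor preferences and asset returns, and separability in portfolio allocation. *Journal of Economic Theory, 2*, 122–160.

Cohen, A., Dahmen, W., Dolbeault, M., & Somacal, A. (2023). *Reduced order modeling for elliptic problems with high contrast diffusion coefficients.* arXiv:2304.10971.

Dybvig, P. H., & Ross, S. A. (1982). Portfolio efficient sets. *Econometrica, 50*, 1525–1546.

Framstad, N. C. (2026). *Weighted selection from elliptical distributions: A stochastic representation and an application to portfolio separation.* arXiv:2610.11822.

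He, G., & Litterman, R. (1999). *The intuition behind Black-Litterman model portfolios.* Goldman Sachs Investment Management Research.

Hu, Z., Li, J., Zhu, S., & Zhang, W. (2026). *Portfolio risk measurement and optimization based on Gaussian mixture models.* arXiv:2612.14586.

Kocuk, B., & Cornuéjols, G. (2017). *Incorporating Black-Litterman views in portfolio construction when stock returns are a mixture of normals.* arXiv:1706.03287.

Luxenberg, E., & Boyd, S. (2022). *Portfolio construction with Gaussian mixture returns and exponential utility via convex optimization.* arXiv:2205.04563.

Maday, Y., Patera, A. T., & Turinici, G. (2002). A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations. *Journal of Scientific Computing, 17*, 437–446.

Mencía, J., & Sentana, E. (2009). Multivariate location-scale mixtures of normals and mean-variance-skewness portfolio allocation. *Journal of Econometrics, 153*, 105–121.

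Merton, R. C. (1972). An analytic derivation of the efficient portfolio frontier. *Journal of Financial and Quantitative Analysis, 7*, 1851–1872.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal, 11*, 11–14.

Ogryczak, W., & Ruszczyński, A. (2002). Dual stochastic dominance and related mean-risk models. *SIAM Journal on Optimization, 13*, 60–78.

Owen, J., & Rabinovitch, R. (1983). On the class of elliptical distributions and their applications to the theory of portfolio choice. *Journal of Finance, 38*, 745–752.

Rivlin, T. J. (1974). *The Chebyshev polynomials.* Wiley.

Rockafellar, R. T. (1970). *Convex analysis.* Princeton University Press.

Rockafellar, R. T., & Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance, 26*, 1443–1471.

Rockafellar, R. T., Uryasev, S., & Zabarankin, M. (2006). Generalized deviations in risk analysis. *Finance and Stochastics, 10*, 51–74.

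Ross, S. A. (1978). Mutual fund separation in financial theory: The separating distributions. *Journal of Economic Theory, 17*, 254–286.

Tobin, J. (1958). Liquidity preference as behavior towards risk. *Review of Economic Studies, 25*, 65–86.

Trefethen, L. N., & Bau, D. (1997). *Numerical linear algebra.* SIAM.
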